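# Perturbed gradient steps and Lipschitz stability of inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte and Kummer characterized calmness and the Aubin property of closed multifunctions by uniform linear convergence of schemes whose steps require, in general, a nonlocal search in the graph. We replace this search by an explicit step: a small gradient step for the squared residual, plus a random vector scaled by the residual. If the space of unknowns has finite dimension, each of the two stability properties is equivalent to uniform linear convergence, with high probability, of this iteration. This holds for every closed multifunction and every Banach space of parameters, without smoothness, convexity or slope conditions. It extends to Banach spaces of unknowns under a compactness condition which covers finite and compactly indexed systems of $C^1$ inequalities. Without an additional condition, no method using only local information on the residual characterizes calmness in this way in infinite dimension.

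## 1 Introduction

We consider the inclusion

$$\text{find } x \text{ with } \pi\in F(x),\qquad F:X\rightrightarrows P, \tag{1.1}$$

where $X,P$ are real Banach spaces and $F$ has a closed graph. Its solution map is $S=F^{-1}$.

The main result of Klatte and Kummer [13, Theorems 1 and 2] says that $S$ is calm, or has the Aubin property, exactly if a descent scheme or an approximate projection scheme converges linearly, uniformly in the initial data. Extensions to Hölder stability and to metric spaces are given in [14, 12].

A step of these schemes can be as hard as (1.1). Under calmness, the next point has to be searched for in a region large enough to contain a solution. Sections 3.2 and 3.4 of [13] point out this difficulty: short descent steps need not exist, and the relevant difference quotients are not described by generalized derivatives. Steps computed from derivatives are obtained there for calm systems of $C^1$ inequalities.

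Later results on linear convergence of concrete first order methods combine an error bound with further structure. Typical assumptions are convexity [2], weak convexity or a convex-composite form [4, 7], and semismoothness uniformly along the solution set [3]. Other results impose a slope condition, such as the Polyak–Łojasiewicz inequality [11] or intrinsic transversality [6]. For the necessity of error bounds, see [15]. All these sufficient conditions exclude local minimizers of the residual which are close to the solutions but do not solve the problem. Calmness allows infinitely many of them.

We show that a gradient method overcomes such points at a linear rate if it is suitably perturbed. Let $\varphi$ be a Lipschitz residual of (1.1), for instance the distance of $(\pi,x)$ to $\operatorname{gph}S$. The iteration is

$$x_{k+1}=x_k-t\,\varphi(x_k)\nabla\varphi(x_k)+\sqrt{2t}\,\varphi(x_k)\,\xi_k, \tag{1.2}$$

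with independent $\xi_k$, uniformly distributed in the unit ball. For $\dim X<\infty$ and every closed $S$, Theorem 1 characterizes both stability properties by uniform linear convergence of (1.2), with high probability, for all small $t$. The method has no subproblem, no line search and no memory, and it tolerates errors in the gradient. In infinite dimension we need a compactness condition. Hence we do not cover every mapping admitted in [13]; for calmness, Theorem 3 shows that no local method can.

The closest earlier work known to us is that of Wojtowytsch [18], who studies noise with the scaling of (1.2). He proves linear convergence for smooth objectives which satisfy a Polyak–Łojasiewicz inequality where their values are small. In continuous time he uses invariant densities which are powers of the objective, together with Poincaré–Hardy inequalities. We use such densities too. The new point is that the error bound alone suffices, for merely Lipschitz residuals and arbitrary closed solution sets.

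Section 2 contains the stability notions and a reduction to finite dimension. Section 3 presents the method and the main theorem. The underlying convergence estimate is proved in Section 4. Section 5 treats particular cases and the role of the hypotheses.

## 2 Notions of stability and residuals

Throughout, $S:P\rightrightarrows X$ is closed and $\bar z=(\bar p,\bar x)\in\operatorname{gph}S$. Using the norm $\|p\|+\|x\|$, we put $\psi(x,\pi)=\operatorname{dist}((\pi,x),\operatorname{gph}S)$.

**Definition 1** $S$ has the *Aubin property* at $\bar z$ if, for some $L$,
$$\operatorname{dist}(x,S(\pi))\le L\|p-\pi\|$$
for all $(p,x)\in\operatorname{gph}S$ near $\bar z$ and all $\pi$ near $\bar p$. It is *calm* at $\bar z$ if this holds for $\pi=\bar p$.

**Definition 2** A *residual* is a function $\varphi(x,\pi)$, defined for $(\pi,x)$ near $\bar z$, which is Lipschitz in $x$ uniformly in $\pi$ and satisfies $c^{-1}\psi\le\varphi\le c\psi$ for some $c\ge1$. Our compactness condition on $\varphi$ is the following.

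**(C)** For each $\varepsilon>0$ there are a closed subspace $W\subset X$ of finite codimension and a neighborhood of $\bar z$ in which
$$|\varphi(x,\pi)-\varphi(x',\pi)|\le\varepsilon\|x-x'\|\quad\text{whenever } x-x'\in W.$$

**Remark 1**

(i) The function $\psi$ is always a residual. For $S=f^{-1}$ with $f$ locally Lipschitz, so is $\|f(x)-\pi\|$. For uniformly Lipschitz inequalities $g_i(x)\le p_i$, with the supremum norm on $P$, so is $\sup_i(g_i(x)-\pi_i)^+$.

(ii) If $\dim X<\infty$, then (C) holds with $W=\{0\}$.

(iii) In any $X$, condition (C) holds for $\varphi(x,\pi)=\Phi(g(x),\pi)$ if $\Phi$ is uniformly Lipschitz in its first argument, $g\in C^1$ and $Dg(\bar x)$ is compact. Indeed, a compact operator has arbitrarily small norm on suitable closed subspaces of finite codimension. This covers the finite and compactly indexed $C^1$ systems of [13, Theorem 4 and Remark 5]. ◇

The following equivalence is known, cf. [13, (3.1)].

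**Lemma 1** Let $\varphi$ be a residual. Then $S$ has the Aubin property at $\bar z$ if and only if, for some $L\ge1$,

$$\operatorname{dist}(x,S(\pi))\le L\varphi(x,\pi)\quad\text{for all }(\pi,x)\text{ near }\bar z. \tag{2.1}$$

With $\pi=\bar p$, this condition characterizes calmness. ◇

*Proof.* For $x\in S(p)$ we have $\psi(x,\pi)\le\|p-\pi\|$, so (2.1) is sufficient. Conversely, let $(\pi,x)$ be near $\bar z$ with $\psi(x,\pi)>0$. Choose $(p',x')\in\operatorname{gph}S$ within distance $2\psi(x,\pi)$ of $(\pi,x)$. This point is near $\bar z$, too. Therefore
$$\operatorname{dist}(x,S(\pi))\le\|x-x'\|+L\|p'-\pi\|\le2\max\{1,L\}\,\psi(x,\pi).\qquad\square$$

**Lemma 2** Assume (C) and (2.1). Then there is a finite-dimensional subspace $V\subset X$ such that, for all $(\pi,x)$ near $\bar z$, some $e\in V$ satisfies
$$x+e\in S(\pi),\qquad \|e\|\le8L\varphi(x,\pi).$$
The same holds with $\pi=\bar p$ in hypothesis and conclusion. ◇

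*Proof.* Take $W$ from (C) for $\varepsilon=1/(12L)$. Let $V$ be spanned by finitely many vectors of norm at most one whose classes form a $\frac12$-net of the unit ball of $X/W$. Summing a geometric series, we can write each $u\in X$ as $e+w$ with $e\in V$, $w\in W$ and $\|e\|\le2\|u\|$.

Apply this to $u=z-x$, where $z\in S(\pi)$ and $\|z-x\|\le2L\varphi(x,\pi)$. Then
$$\|e\|\le4L\varphi(x,\pi),\qquad \varphi(x+e,\pi)\le\varepsilon\|w\|\le\tfrac12\varphi(x,\pi).$$
Repeat the step, as in [13, Theorem 1]. The total length is at most $8L\varphi(x,\pi)$. So the points stay near $\bar x$ and converge to a solution in $x+V$. □

## 3 Stability and perturbed gradient steps

### 3.1 The algorithm

Let $V\subset X$ be a subspace of finite dimension $n$. We equip it with a Euclidean norm $|\cdot|$, scaled so that $\varphi(\cdot,\pi)$ is 1-Lipschitz along $V$. The symbol $\nabla\varphi$ denotes the gradient along $V$. Fix $M\ge1$ and a noise level $\nu>0$.

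**GRAD$(t,\gamma)$** Given $x_0$ and $\pi$, put

$$x_{k+1}=x_k+\varphi(x_k,\pi)\big(-t\,v_k+\nu\sqrt t\,\xi_k\big). \tag{3.1}$$

Here $\xi_k$ is uniformly distributed in the unit ball of $V$ and independent of $v_0,\xi_0,\dots,\xi_{k-1},v_k$. The possibly random vectors $v_k\in V$ satisfy $|v_k|\le M$ and

$$\big|\mathbb E[v_k\mid\mathcal F_k]-\nabla\varphi(x_k,\pi)\big|\le\gamma\quad\text{whenever this gradient exists}, \tag{3.2}$$

where $\mathcal F_k$ is generated by the $v_i,\xi_i$ with $i<k$.

*Interpretation:* Exact gradients and $\nu=\sqrt2$ give (1.2). Condition (3.2) also admits a small bias and bounded stochastic gradients. As long as the residual is positive, the next iterate has a density in $x_0+V$. By Rademacher's theorem, the gradient then exists there almost surely.

**Definition 3** GRAD$(t,\gamma)$ *converges uniformly linearly* if there is $\theta\in(0,1)$ with the following property. For each $\delta\in(0,1)$ there are a constant $C$ and a neighborhood of $\bar z$ such that every run with $(\pi,x_0)$ in this neighborhood, with probability at least $1-\delta$, is well defined and has a limit $x_\pi\in S(\pi)$ with

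$$\|x_k-x_\pi\|\le C\theta^k\varphi(x_0,\pi)\qquad\forall k\ge0. \tag{3.3}$$

For $x_0\in S(p)$, (3.3) contains the estimate $\|x_0-x_\pi\|\le C'\|p-\pi\|$ required in [13, (3.4)].

### 3.2 Stability in terms of GRAD$(t,\gamma)$

**Theorem 1** Let $S$ be closed, let $\varphi$ be a residual satisfying (C), and let $0<\nu\le\sqrt2$.

(i) $S$ has the Aubin property at $\bar z$ if and only if there are a finite-dimensional subspace $V$ and $t_0,\gamma>0$ such that GRAD$(t,\gamma)$ converges uniformly linearly for each $t\in(0,t_0]$.

(ii) With $\pi=\bar p$ fixed, the same condition characterizes calmness of $S$ at $\bar z$.

If $\dim X<\infty$, then (C) is automatic and one may take $V=X$. ◇

The theorem rests on a global estimate. For $L\ge1$, let $\mathcal R_L$ be the set of 1-Lipschitz functions $\varphi:\mathbb R^n\to[0,\infty)$ such that
$$d(x):=\operatorname{dist}(x,\varphi^{-1}(0))\le L\varphi(x)\qquad\forall x.$$

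**Theorem 2** Let $L,M\ge1$ and

$$(n-2)\nu^2<2(n+2),\qquad\text{that is,}\qquad \alpha:=2+\frac{2(n+2)}{\nu^2}>n. \tag{3.4}$$

There are $c>0$, depending only on $n,\nu$, and $t_0,\gamma,s,C>0$, depending only on $n,\nu,L,M$, with the following property. For all $\varphi\in\mathcal R_L$, $x_0\in\mathbb R^n$, $t\in(0,t_0]$ and $\delta\in(0,1)$, every run of GRAD$(t,\gamma)$ satisfies, with probability at least $1-\delta$,

$$\varphi(x_k)\le C\delta^{-1/s}\exp(-cL^{-\alpha}tk)\,\varphi(x_0)\qquad\forall k\ge0. \tag{3.5}$$

In particular, the iterates converge almost surely and linearly to a zero of $\varphi$. ◇

Condition (3.4) holds in every dimension if $\nu\le\sqrt2$. Theorem 2 is proved in Section 4.

*Proof of Theorem 1.* We treat (i) and (ii) together.

(⇐) The case $k=0$ of (3.3) gives (2.1), and Lemma 1 applies.

(⇒) Take $V$ from Lemmas 1 and 2, or any larger finite-dimensional subspace. For a small fixed $\varepsilon>0$ and $(\pi,x_0)$ near $\bar z$, define on $V$
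$$\tilde\varphi(e)=\min\{\varphi(x_0+e,\pi),\,2\varepsilon-|e|\}\ \text{ if }|e|\le2\varepsilon,\qquad \tilde\varphi(e)=0\ \text{ otherwise}.$$
By Lemma 2, $\tilde\varphi\in\mathcal R_{L'}$ with $L'$ independent of $(\pi,x_0)$. If $\varphi(x_0,\pi)\le\varepsilon$, then $\tilde\varphi(e)=\varphi(x_0+e,\pi)$ for $|e|<\varepsilon/2$.

Follow $e_k=x_k-x_0$ until it leaves this ball, and continue with exact gradients of $\tilde\varphi$ (zero where none exists). This is a run for $\tilde\varphi$, so Theorem 2 applies. Put $\theta=\exp(-cL'^{-\alpha}t)$. The steps have length at most $(tM+\nu\sqrt t)\tilde\varphi(e_k)$. Hence, with probability at least $1-\delta$,
$$\sum_{i\ge k}|e_{i+1}-e_i|\le C'\theta^k\varphi(x_0,\pi)\qquad\forall k,$$
where $C'$ does not depend on the run or on $(\pi,x_0)$. Shrink the neighborhood so that $C'\varphi(x_0,\pi)<\varepsilon/2$. On the above event the ball is never left, the limit has residual zero, and (3.3) follows. □

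**Note.** For (⇐) it suffices that, for a single $t$ and fixed $C$ and $\theta<1$, the estimate $\varphi(x_k,\pi)\le C\theta^k\varphi(x_0,\pi)$ $(k\ge0)$ holds with positive probability for all initial data near $\bar z$. Summing the step lengths then gives (2.1). ◇

## 4 The convergence estimate

Put $h=\nu\sqrt t$, $\beta=\nu^{-2}$ and $\sigma^2=1/(n+2)$. Then $\xi_k$ has covariance $\sigma^2I$, and

$$\beta=\tfrac12\sigma^2(\alpha-2). \tag{4.1}$$

We always assume $h\le\frac12$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $n$ and $\alpha$.

We first prove linear convergence for an auxiliary random walk which is reversible with respect to $\varphi^{-\alpha}dx$. The estimate is then transferred to GRAD by showing that both processes have the same limit as $h\to0$.

### 4.1 A reversible auxiliary method

Let $\varphi\ge0$ be 1-Lipschitz, and put $\Omega=\{\varphi>0\}$ and $m=\varphi^{-\alpha}dx$ on $\Omega$. We use the Metropolis–Hastings rule [10].

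**MET$(h)$** At $x\in\Omega$, propose $y=x+h\varphi(x)\xi$ with $\xi$ uniform in the unit ball. If $|y-x|\le h\varphi(y)$, move to $y$ with probability $\min\{1,(\varphi(x)/\varphi(y))^{n+\alpha}\}$. In all other cases stay at $x$.

Since $|\varphi(y)/\varphi(x)-1|\le h$, the walk stays in $\Omega$, and a proposal is rejected with probability at most $(2n+\alpha)h$. Let $\omega$ be the volume of the unit ball. The density of an accepted move from $x$ to $y$ is $\varphi(x)^\alpha q(x,y)$, where

$$q(x,y)=\frac{\mathbf 1\{|y-x|\le h\min(\varphi(x),\varphi(y))\}}{\omega h^n\max(\varphi(x),\varphi(y))^{n+\alpha}}.$$

As $q$ is symmetric, the transition operator $K$ is a self-adjoint contraction of $L^2(m)$, and
$$\mathcal E(u):=\langle u-Ku,u\rangle=\tfrac12\iint(u(y)-u(x))^2q(x,y)\,dx\,dy.$$

The next lemma is Avkhadiev's Hardy inequality [1]. We include a short proof.

**Lemma 3** Let $d$ be the distance to a nonempty closed set $Z\subset\mathbb R^n$, and let $\alpha>n$. Every Lipschitz function $u$ with compact support in $\mathbb R^n\setminus Z$ satisfies
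$$\int u^2d^{-\alpha}\le\frac4{(\alpha-n)^2}\int|\nabla u|^2d^{2-\alpha}.\qquad\diamond$$

*Proof.* The function $|x|^2-d(x)^2$ is a supremum of affine functions. Hence $\operatorname{div}(d\nabla d)\le n$ in the sense of distributions. Test this inequality with $u^2d^{-\alpha}$. Since $|\nabla d|=1$ almost everywhere off $Z$, we get
$$(\alpha-n)\int u^2d^{-\alpha}\le2\int|u|\,|\nabla u|\,d^{1-\alpha}.$$
Now apply the Cauchy–Schwarz inequality. □

**Lemma 4** There is $c_0=c_0(n,\alpha)\in(0,1)$ such that $\|K\|\le1-c_0h^2L^{-\alpha}$ for all $\varphi\in\mathcal R_L$. ◇

*Proof.* Let $u\in C_c^\infty(\Omega)$, and fix a smooth probability density $\eta$ supported in the unit ball. With $r(x)=h\varphi(x)/2$, put
$$\bar u(x)=\int u(x+r(x)z)\eta(z)\,dz,\qquad D(x)=r(x)^{-n}\int_{|y-x|\le r(x)}(u(y)-u(x))^2dy.$$
For $|y-x|\le r(x)$ we have $\frac34\varphi(x)\le\varphi(y)\le\frac54\varphi(x)$, and therefore $q(x,y)\ge c\,r(x)^{-n}\varphi(x)^{-\alpha}$. Thus $\bar u$ is Lipschitz with compact support in $\Omega$, and
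$$|\bar u-u|^2\le CD,\qquad\int D\,dm\le C\mathcal E(u).$$
Differentiate the identity
$$\bar u(x')-u(x)=\int(u(y)-u(x))\,r(x')^{-n}\,\eta\Big(\frac{y-x'}{r(x')}\Big)dy$$
at $x'=x$. Since $|\nabla r|\le1$, this gives $|\nabla\bar u|^2\le Cr^{-2}D$ almost everywhere in $\Omega$.

Now use $\varphi\le d\le L\varphi$, $\alpha>2$ and Lemma 3:
$$\int\bar u^2dm\le L^\alpha\int\bar u^2d^{-\alpha}\le CL^\alpha\int|\nabla\bar u|^2\varphi^{2-\alpha}\le CL^\alpha h^{-2}\mathcal E(u).$$
Hence $\|u\|^2\le CL^\alpha h^{-2}\mathcal E(u)$. By density this holds on all of $L^2(m)$. The assertion follows because $K$ is self-adjoint and $|\langle Ku,u\rangle|\le\langle K|u|,|u|\rangle$. □

### 4.2 The behavior of both methods for small steps

We write $\|\cdot\|_{TV}$ for the total variation norm. A process $(y_k)$, adapted to a filtration $(\mathcal F_k)$, is called an *$h$-chain* for $\varphi$ with constant $\Lambda$ if
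$$y_{k+1}=y_k+\varphi(y_k)(h\xi_k+\zeta_k),$$
where $\xi_k,\zeta_k$ are $\mathcal F_{k+1}$-measurable and:

- $\xi_k$ is uniform in the unit ball and independent of $\mathcal F_k$;
- $|\zeta_k|\le\Lambda h$ and $\mathbb E[\,|\zeta_k|\mid\mathcal F_k]\le\Lambda h^2$;
- given $\mathcal F_k$, the laws of $h\xi_k+\zeta_k$ and $h\xi_k$ differ by at most $\Lambda h$ in total variation.

MET$(h)$ is an $h$-chain with $\Lambda=\Lambda(n,\alpha)$: take $\zeta_k=-h\xi_k$ upon rejection and $\zeta_k=0$ otherwise. GRAD is an $h$-chain with $\zeta_k=-\beta h^2v_k$ and $\Lambda=\Lambda(n,\nu,M)$. Here the third condition holds because a ball of radius $h$ is shifted by at most $\beta Mh^2$, independently of $\xi_k$.

An increment of an $h$-chain has norm at most $(1+\Lambda)h\varphi(y_k)$, and its conditional mean has norm at most $\Lambda h^2\varphi(y_k)$. For 1-Lipschitz $\varphi$, the inequalities of Doob and Gronwall therefore give

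$$\mathbb E\Big[\max_{i\le k}|y_{l+i}-y_l|^2\,\Big|\,\mathcal F_l\Big]\le C(\Lambda)\,kh^2\varphi(y_l)^2\qquad\text{if }kh^2\le2. \tag{4.2}$$

Gradients of Lipschitz functions may oscillate on every scale. To control their effect we need some regularity of the law of $y_k$. We obtain it by freezing the coefficients over a short time, an idea taken from [8, 5]. Let $G_\rho$ be the centered Gaussian density with covariance $\rho^2I$.

**Lemma 5** Let $\varphi$ be 1-Lipschitz with values in $[a_1,a_2]$, where $a_1>0$, and let $(y_k)$ be an $h$-chain. Let $H$ be $\mathcal F_l$-measurable with values in $[0,1]$, and put $\mu(A)=\mathbb E[H\mathbf 1_A(y_{l+k})]$. If $h^{3/2}\le\rho\le1$ and $kh^2\ge\rho^{4/3}$, then
$$\|\mu-\mu*G_\rho\|_{TV}\le C\rho^{1/3},\qquad C=C(n,a_1,a_2,\Lambda).\qquad\diamond$$

*Proof.* Constants in this proof may depend on $n,a_1,a_2,\Lambda$. We first show that the density $p_N$ of a sum of $N$ independent copies of $\xi$ satisfies

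$$\|p_N(\cdot-z)-p_N\|_1\le C|z|/\sqrt N. \tag{4.3}$$

This is clear for $N=1$. Let $\eta$ be the density proportional to $((1-|x|^2)^+)^2$. Under $\eta$, the vector $\nabla\log\eta$ is centered and square integrable. Moreover, $\nabla\log\eta^{*j}$ is the conditional expectation, given the sum, of the average of $j$ independent such vectors. Hence $\|\nabla\eta^{*j}\|_1\le C/\sqrt j$. The uniform law is a mixture which contains $\eta$ with some weight $c>0$. Keep one summand aside, and let $J$ count the other summands drawn from $\eta$. The left side of (4.3) is at most $C|z|\,\mathbb E(1+J)^{-1/2}$. Since $J$ is binomial, $\mathbb E(1+J)^{-1}\le1/(cN)$, and (4.3) follows.

Now let $h^{3/2}\le r\le\rho$. Put $N=\lceil r^{4/3}/h^2\rceil\le k$ and $l'=l+k-N$. We compare $Y=y_{l+k}$ with
$$Y'=y_{l'}+h\varphi(y_{l'})\sum_{i=l'}^{l+k-1}\xi_i.$$
Their difference is
$$Y-Y'=\sum_i h(\varphi(y_i)-\varphi(y_{l'}))\xi_i+\sum_i\varphi(y_i)\zeta_i.$$
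The first sum has orthogonal terms. So (4.2) and the bound on $\mathbb E|\zeta_i|$ give $\mathbb E|Y-Y'|\le CNh^2\le Cr^{4/3}$.

For a Borel function $|g|\le1$, the function $g_r=g*G_r-g*G_{2r}$ is $C/r$-Lipschitz. Hence $\mathbb E|g_r(Y)-g_r(Y')|\le Cr^{1/3}$. By (4.3), also
$$|\mathbb E[g_r(Y')\mid\mathcal F_{l'}]|\le\frac{Cr}{h\sqrt N}\le Cr^{1/3}.$$
As $H$ is $\mathcal F_{l'}$-measurable, we obtain $\|\mu*G_r-\mu*G_{2r}\|_{TV}\le Cr^{1/3}$.

Let $r_*$ be the number of the form $2^{-i}\rho$ in $[h^{3/2},2h^{3/2})$. Summing over the dyadic scales gives $\|\mu*G_{r_*}-\mu*G_\rho\|_{TV}\le C\rho^{1/3}$. Finally, given $\mathcal F_{l+k-1}$, the law of $Y$ is within $\Lambda h$ of the uniform law on a ball of radius at least $a_1h$. Thus
$$\|\mu-\mu*G_{r_*}\|_{TV}\le C(h+r_*/h)\le Ch^{1/2}\le C\rho^{1/3}.\qquad\square$$

For a fixed smooth objective, it is classical that Metropolis walks approach a Langevin diffusion [9]. We need this for varying Lipschitz functions. We use the following theorem [17, Theorem 7.2.1]: the martingale problem for $\frac12\sum a_{ij}\partial_i\partial_j+b\cdot\nabla$ has exactly one solution for each starting point if $a$ is bounded, continuous and uniformly positive definite and $b$ is bounded and Borel.

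**Lemma 6** Let $\varphi_j:\mathbb R^n\to[a_1,a_2]$, $a_1>0$, be 1-Lipschitz and converge locally uniformly to $\varphi$. Let $h_j\to0$ and $\gamma_j\to0$. Let $(y^j_k)_k$ be runs for $\varphi_j$, started at $0$, either of MET$(h_j)$ or of GRAD$(\beta h_j^2,\gamma_j)$. Let $Y_j$ be the polygonal path with $Y_j(kh_j^2)=y_k^j$. In both cases, $Y_j$ converges in law in $C([0,\infty),\mathbb R^n)$ to the solution, started at $0$, of the martingale problem for
$$\mathcal Af=\tfrac12\sigma^2\varphi^2\Delta f-\beta\varphi\nabla\varphi\cdot\nabla f.\qquad\diamond$$

*Proof.* We first claim that, almost surely and uniformly in $k\ge1$,

$$\mathbb E[y^j_{k+1}-y^j_k\mid\mathcal F_k]=h_j^2\big(b_j(y^j_k)+o(1)\big), \tag{4.4}$$

with uniformly bounded Borel functions $b_j$ which converge weak* in $L^\infty$ to $-\beta\varphi\nabla\varphi$. Gradients are set to zero where they do not exist.

For GRAD, take $b_j=-\beta\varphi_j\nabla\varphi_j$, and use (3.2) and the fact that $y_k^j$ has a density for $k\ge1$.

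For MET, take $b_j(x)=h_j^{-2}\varphi_j(x)^\alpha\int(y-x)q_j(x,y)\,dy$. These functions are uniformly bounded because the rejection probability is $O(h_j)$. For $f\in C_c^\infty$, symmetry of $q_j$ yields
$$\int fb_j\varphi_j^{-\alpha}=-\frac1{2h_j^2}\iint(f(y)-f(x))(y-x)\,q_j(x,y)\,dx\,dy\ \longrightarrow\ -\frac{\sigma^2}2\int\varphi^{2-\alpha}\nabla f.$$
By partial integration and (4.1), the limit equals $-\beta\int f\varphi^{1-\alpha}\nabla\varphi$. This proves the claim.

The increments are $O(h_j)$ and their conditional means are $O(h_j^2)$. Burkholder's inequality gives $\mathbb E|Y_j(r)-Y_j(r')|^4=O(|r-r'|^2)$ for $|r-r'|\le1$, uniformly in $j$. So the laws are tight. Let $Y$ be the limit of a subsequence.

Fix $f\in C_c^\infty$, times $r_0<r_1$, and a continuous function $H$ of the path up to time $r_0$ with values in $[0,1]$. Put $\mathcal A_jf=\frac12\sigma^2\varphi_j^2\Delta f+b_j\cdot\nabla f$. Taylor's formula and (4.4) give

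$$\mathbb E\Big[H(Y_j)\Big(f(Y_j(r_1))-f(Y_j(r_0))-\int_{r_0}^{r_1}\mathcal A_jf\big(y^j_{\lfloor r/h_j^2\rfloor}\big)\,dr\Big)\Big]\to0. \tag{4.5}$$

For fixed $r>r_0$, the measures $\mu_j(A)=\mathbb E[H(Y_j)\mathbf 1_A(y^j_{\lfloor r/h_j^2\rfloor})]$ converge weakly to $\mu(A)=\mathbb E[H(Y)\mathbf 1_A(Y(r))]$. By Scheffé's lemma, $\mu_j*G_\rho\to\mu*G_\rho$ in $L^1$. By Lemma 5,
$$\limsup_j\|\mu_j-\mu_j*G_\rho\|_{TV}=O(\rho^{1/3})\qquad(\rho\to0).$$
Hence $(\mu_j)$ is Cauchy in total variation. It converges to $\mu$ in that norm, and $\mu$ has a density. The weak* convergence of $b_j$ now gives $\int\mathcal A_jf\,d\mu_j\to\int\mathcal Af\,d\mu$.

By dominated convergence in $r$, we may pass to the limit in (4.5). Thus $Y$ solves the martingale problem, and uniqueness completes the proof. □

### 4.3 Linear convergence

**Lemma 7** Put $\kappa=c_0L^{-\alpha}/(4\alpha)$. There are $R\ge2$ and $h_0>0$, depending only on $n,\alpha,L$, with the following property. If $\varphi\in\mathcal R_L$, $\varphi(0)=1$ and $h\le h_0$, then MET$(h)$, started at $0$, satisfies with probability at least $7/8$
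$$\varphi(y_k)\le R\,e^{-\kappa h^2k}\qquad\forall k\ge0.\qquad\diamond$$

*Proof.* *The initial phase.* Let $\varepsilon=1/100$. By (4.2), we can fix $\tau\in(0,\frac12]$ such that, for small $h$ and $k_0=\lceil\tau/h^2\rceil$,
$$\Pr\Big(\max_{k\le k_0}|y_k|>\tfrac14\Big)\le\varepsilon.$$
Outside this event, the walk agrees up to time $k_0$ with the walk for $\varphi$ truncated to $[\frac12,\frac32]$. Apply Lemma 5 to the latter, with a small fixed $\rho$. For small $h$, the law of $y_{k_0}$ is then within $3\varepsilon$, in total variation, of a probability density $g\le C$.

Up to a measure of mass $4\varepsilon$, this law is therefore dominated by $w\,dm$, where
$$w=g\varphi^\alpha\mathbf 1\{|x|\le\tfrac14\},\qquad\|w\|_{L^2(m)}\le C.$$
By the Markov property, it suffices to treat the walk with initial measure $w\,dm$, allowing an exceptional event of mass $2\varepsilon$. The time shift $k_0h^2\le1$ only changes $R$.

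*The main phase.* Put $N=\lfloor h^{-2}\rfloor$ and $\theta=e^{-2\kappa}$. Lemma 4 gives $\|K^N\|\le\theta^\alpha$. So, for Borel sets $A$ with $m(A)<\infty$,

$$\Pr(y_{jN}\in A)=\langle w,K^{jN}\mathbf 1_A\rangle\le C\theta^{\alpha j}m(A)^{1/2}. \tag{4.6}$$

By (4.2), the inequality

$$\max_{i\le N}|y_{jN+i}-y_{jN}|\le R_1\theta^{-j/2}\varphi(y_{jN}) \tag{4.7}$$

fails with probability at most $CR_1^{-2}\theta^j$. Fix $R_1$ so that these probabilities sum to at most $\varepsilon$. For $R_2\ge1$, put
$$D=1+\frac{R_1R_2}{1-\sqrt\theta},\qquad A_j=\{x:\ |x|\le D,\ \varphi(x)>R_2\theta^j\}.$$
Then $m(A_j)\le CD^n(R_2\theta^j)^{-\alpha}$, and (4.6) yields
$$\sum_{j\ge0}\Pr(y_{jN}\in A_j)\le\frac{C\,D^{n/2}R_2^{-\alpha/2}}{1-\theta^{\alpha/2}}.$$
Since $\alpha>n$, the right side is at most $\varepsilon$ for large $R_2$.

Suppose that (4.7) holds and $y_{jN}\notin A_j$ for all $j$. Induction on $j$ shows that $|y_{jN}|\le D$, that $\varphi(y_{jN})\le R_2\theta^j$, and that the displacement in block $j$ is at most $R_1R_2\theta^{j/2}$. Consequently,
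$$\varphi(y_k)\le(1+R_1)R_2\,e^{-\kappa\lfloor k/N\rfloor}.$$
As $\lfloor k/N\rfloor\ge kh^2-1$, the assertion follows. □

*Proof of Theorem 2.* We may assume $\varphi(x_0)>0$. Take $h$ so small that each step of GRAD has length at most $\varphi(x_k)/2$. With $R,\kappa$ from Lemma 7, put
$$Q=6R,\qquad T=3\kappa^{-1}\log Q,\qquad N_*=\lceil(T+1)/h^2\rceil.$$
A *phase* starting at $x_0$ ends at the first $k$ for which
$$\varphi(x_k)\le Q^{-2}\varphi(x_0),\qquad\text{or}\qquad\varphi(x_k)\ge\tfrac12Q\varphi(x_0),\qquad\text{or}\qquad k=N_*.$$
In the first case we call it successful. Throughout a phase, including its end, $\varphi(x_k)\le Q\varphi(x_0)$.

*Claim.* If $h$ and $\gamma$ are small, depending only on $n,\nu,L,M$, then a phase is successful with probability at least $3/4$.

Both $\mathcal R_L$ and the method are invariant under replacing $\varphi$ by $\varphi(x_0+r\,\cdot)/r$. So we may assume $x_0=0$ and $\varphi(0)=1$. If the claim fails, there are $h_j,\gamma_j\to0$, functions $\varphi_j\in\mathcal R_L$ and runs with success probability below $3/4$. Let $\tilde\varphi_j$ be $\varphi_j$ truncated to $[Q^{-2}/16,\,Q]$. By the Arzelà–Ascoli theorem, we may assume that $\tilde\varphi_j$ converges locally uniformly. In $C[0,T+1]$, consider
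$$\mathcal C=\{u:\ \exists r\ \text{ with } u(r)\le Q^{-2}/4\text{ and }u\le2R\text{ on }[0,r]\},$$
$$\mathcal O=\{u:\ \exists r\ \text{ with } u(r)<Q^{-2}/2\text{ and }u<3R\text{ on }[0,r]\}.$$
The set $\mathcal C$ is closed, $\mathcal O$ is open, and $\mathcal C\subset\mathcal O$.

We have $Re^{-\kappa T}=Q^{-2}/6$. By Lemma 7, with probability at least $7/8$, MET$(h_j)$ for $\varphi_j$ reaches a value at most $Q^{-2}/4$ within $\lceil T/h_j^2\rceil$ steps without exceeding $R$. Until then it agrees with MET$(h_j)$ for $\tilde\varphi_j$. Hence the polygonal paths $Y_j$ of the latter satisfy $\Pr(\tilde\varphi_j\circ Y_j\in\mathcal C)\ge7/8$.

Continue the given run of GRAD after its first phase as a run for $\tilde\varphi_j$ with exact gradients. The whole sequence is then a run for $\tilde\varphi_j$; let $X_j$ be its polygonal path. By Lemma 6, $\tilde\varphi_j\circ X_j$ and $\tilde\varphi_j\circ Y_j$ have the same limit law. The portmanteau theorem gives
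$$\liminf_j\Pr(\tilde\varphi_j\circ X_j\in\mathcal O)\ge7/8.$$
The step lengths tend to zero uniformly. So, for large $j$, this event implies that the phase is successful. This contradiction proves the claim.

Now divide a run into consecutive phases, with starting times $0=\tau_0<\tau_1<\dots$. Conditionally on $\mathcal F_{\tau_j}$, the remaining sequence is again a run of GRAD, so the claim applies to each phase. Define $s$ by $Q^s=2$. Then
$$\mathbb E[\varphi(x_{\tau_{j+1}})^s\mid\mathcal F_{\tau_j}]\le\big(\tfrac34\cdot\tfrac14+\tfrac14\cdot2\big)\varphi(x_{\tau_j})^s\le\tfrac34\varphi(x_{\tau_j})^s.$$
Thus $(4/3)^j\varphi(x_{\tau_j})^s$ is a nonnegative supermartingale. With probability at least $1-\delta$, it never exceeds $\varphi(x_0)^s/\delta$. Each phase has at most $N_*$ steps, so on this event
$$\varphi(x_k)\le Q\Big(\frac4{3\delta}\Big)^{1/s}\Big(\frac34\Big)^{k/(sN_*)}\varphi(x_0)\qquad\forall k.$$
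Finally, $N_*h^2\le T+2\le5\kappa^{-1}\log Q$, whence $sN_*\le5\log2/(\kappa h^2)$. Since $h^2=\nu^2t$, this is (3.5). The last assertion follows by letting $\delta\to0$ and summing the step lengths. □

**Remark 2** The thresholds $t_0$ and $\gamma$ come from a compactness argument. We have no explicit lower bounds for them. ◇

## 5 Particular methods and the role of the hypotheses

### 5.1 Relations to known methods

*Projection steps.* Let $X,P$ be Euclidean spaces, fix any $\lambda>0$, and put
$$\varphi(x,\pi)^2=\min\{|x'-x|^2+\lambda^{-2}|p'-\pi|^2:\ (p',x')\in\operatorname{gph}S\}.$$
Where $\varphi$ is differentiable, $\varphi\nabla\varphi=x-x'$ for each minimizer $(p',x')$. So GRAD is a relaxed projection step $x\mapsto x+t(x'-x)$, plus noise. In [13, Theorem 2], the weight $\lambda$ has to be small relative to the unknown stability constant. Here it is arbitrary, and the step size $t$ has to be small instead.

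*Equations and inequalities.* For a Lipschitz map $f$ between Euclidean spaces and $\varphi=|f-\pi|$, GRAD is a perturbed Landweber iteration with direction $-Df(x)^*(f(x)-\pi)$. For the $C^1$ systems of Remark 1(iii), one may take for $v_k$ the gradient along $V$ of a single most violated constraint. The algorithms ALG2 and ALG3 of [13] solve a system involving all linearized constraints in each step.

### 5.2 The noise level

**Example 1.** *The noise cannot be omitted.* Let $f(x)=x(2+\sin(3\log|x|))$ on $\mathbb R$, with $f(0)=0$. This function is Lipschitz and $|f(x)|\ge|x|$, so $f^{-1}$ is calm at the origin. However, $|f|$ has strict local minimizers accumulating at $0$. The unperturbed gradient method does not move from them.

**Example 2.** *The bound in (3.4) cannot be increased.* Let $\varphi(x)=|x|$ on $\mathbb R^n$, let $x_0\ne0$, and use exact gradients. By rotational symmetry, $\log|x_k|$ is a random walk. With a unit vector $e$, its mean increment is
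$$\mathbb E\log|(1-t)e+\nu\sqrt t\,\xi|=t\Big(\frac{(n-2)\nu^2}{2(n+2)}-1\Big)+O(t^{3/2}).$$
If $(n-2)\nu^2>2(n+2)$ and $t$ is small, then $|x_k|\to\infty$ almost surely.

### 5.3 The dimension

A *local method* assigns a sequence $(x_k)$ to each starting point, random seed and 1-Lipschitz function $f\ge0$. We require that it is measurable in the seed, and that $x_{k+1}$ does not change if $f$ is replaced by a function which agrees with $f$ near $x_0,\dots,x_k$. Memory and long steps are permitted. The next proof uses the classical device of hiding a narrow well, cf. [16].

**Theorem 3** Let a local method on $X$ be given.

(i) Let $X=\mathbb R^n$, $L\ge5$ and $k\ge1$. There is $f\in\mathcal R_L$ such that, with start at $0$,
$$\Pr\big(f(x_i)\ge f(0)=1\text{ for all }i\le k\big)\ge1-C(n)\,kL^{-n}.$$

(ii) Let $\dim X=\infty$. There are a 1-Lipschitz function $f\ge0$ and points $a_j\to0$ such that $S(p)=\{x: f(x)\le p\}$ is calm at $(0,0)$ and the following holds. For all $C$ and $\theta<1$, the probability of (3.3), with $\pi=0$, $x_0=a_j$ and $\varphi(\cdot,0)=f$, tends to zero. For the same $f$, this also holds for GRAD with every choice of $V,t,\gamma$. ◇

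*Proof.* For $2\le\|w\|\le\ell$, put
$$g(x)=\max\{1,\|x\|-\ell\},\qquad g_w(x)=\min\{g(x),\|x-w\|\}.$$
Then $\|x-w\|\le(2\ell+1)g_w(x)$, and $g_w=g$ outside the closed unit ball $B_w$ around $w$. Take a family of such points $w$ with mutual distances at least 3, and run the method on $g$ from $0$. The balls $B_w$ are disjoint. So the probabilities of hitting them within $k$ steps sum to at most $k$. Until $B_w$ is hit, the runs on $g$ and $g_w$ agree, and all function values are at least 1.

(i) For $\ell=(L-1)/2$, there is such a family with at least $L^n/C(n)$ members. Take $f=g_w$ for the ball that is least likely to be hit.

(ii) Let $\ell=6$. By Riesz's lemma there is an infinite family $(w_i)$. Fix a unit vector $e$, and put $a_j=4^{-j}e$ and $r_j=4^{-j}/(100j)$. Choose $i(j)\ge j$ such that the run from $a_j$ on $r_jg((\cdot-a_j)/r_j)$ hits $a_j+r_jB_{w_{i(j)}}$ within $j$ steps with probability at most $1/j$. Define
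$$f_j(x)=r_j\,g_{w_{i(j)}}\big((x-a_j)/r_j\big),\qquad f=\inf_jf_j.$$
Then $f(0)=0$ and $\operatorname{dist}(x,f^{-1}(0))\le13f(x)$, so $S$ is calm. Further,
$$f_l(x)\ge\|x-a_l\|-6r_l,\qquad \|a_j-a_l\|\ge\tfrac34\max\{4^{-j},4^{-l}\}\quad(l\ne j).$$
Hence $f=f_j$ on the ball of radius $2jr_j$ around $a_j$, and $f(a_j)=r_j$.

For large $j$, (3.3) keeps all iterates within distance $jr_j$ of $a_j$ and forces $f(x_j)<r_j$. This requires the above hit, which has probability at most $1/j$.

Finally, a finite-dimensional subspace $V$ meets only finitely many balls $B_{w_i}$, since otherwise it would contain an infinite bounded 1-separated set. So, for large $j$, iterates in $a_j+V$ cannot make this hit at all. □

By (i), the exponential dependence of the rate in (3.5) on the dimension is unavoidable for local methods. By (ii), condition (C) cannot be deleted from Theorem 1(ii) in any infinite-dimensional space.

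## References

1. F. G. Avkhadiev, Hardy type inequalities in higher dimensions with explicit estimate of constants. Lobachevskii J. Math. 21 (2006).
2. J. Bolte, T. P. Nguyen, J. Peypouquet, B. W. Suter, From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. 165 (2017).
3. V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.
4. D. Davis, D. Drusvyatskiy, K. J. MacPhee, C. Paquette, Subgradient methods for sharp weakly convex functions. J. Optim. Theory Appl. 179 (2018).
5. A. Debussche, M. Romito, Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. Probab. Theory Related Fields 158 (2014).
6. D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Transversality and alternating projections for nonconvex sets. Found. Comput. Math. 15 (2015).
7. D. Drusvyatskiy, A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. 43 (2018).
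8. N. Fournier, J. Printems, Absolute continuity for some one-dimensional processes. Bernoulli 16 (2010).
9. S. B. Gelfand, S. K. Mitter, Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions. J. Optim. Theory Appl. 68 (1991).
10. W. K. Hastings, Monte Carlo sampling methods using Markov chains and their applications. Biometrika 57 (1970).
11. H. Karimi, J. Nutini, M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. Proc. ECML PKDD (2016).
12. D. Klatte, A. Kruger, B. Kummer, From convergence principles to stability and optimality conditions. J. Convex Anal. 19 (2012), 1043–1072.
13. D. Klatte, B. Kummer, Optimization methods and stability of inclusions in Banach spaces. Math. Program. 117 (2009), 305–330.
14. B. Kummer, Inclusions in general spaces: Hoelder stability, solution schemes and Ekeland's principle. J. Math. Anal. Appl. 358 (2009).
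15. D. R. Luke, M. Teboulle, N. H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings. Math. Program. 180 (2020).
16. A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
17. D. W. Stroock, S. R. S. Varadhan, Multidimensional Diffusion Processes. Springer, 1979.
18. S. Wojtowytsch, Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis; Part II: Continuous time analysis. J. Nonlinear Sci. 33 (2023) and 34 (2024).
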